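\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\caT}{\mathcal{T}}
\newcommand{\caX}{\mathcal{X}}
\newcommand{\ep}{\varepsilon}
\newcommand{\NT}{\mathrm{NT}}
\newcommand{\NTK}{\mathrm{NTK}}
\newcommand{\RF}{\mathrm{RF}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Convergence of the Neural Tangent Kernel for Losses with Differential Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The training of a physics-informed neural network is governed by the input derivatives of its neural tangent kernel (NTK). Gan, Li, Lin and Shi proved that, for a deep network at initialization, these derivatives converge uniformly as the widths tend to infinity sequentially. We give a short, self-contained proof. Each neuron is regarded as a random element of a Sobolev space $W^{k+1,p}$, so that each layer needs only one law of large numbers and one central limit theorem for i.i.d.\ sums. The proof uses one derivative of the activation fewer than the original, and only second moments of the weights beyond the first layer.
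\end{abstract}

\section{Introduction}

Physics-informed neural networks (PINNs)~\cite{raissi} solve a differential equation by minimizing its residual at sample points. For a linear differential operator $\caT$ of order $k$, the loss is
\begin{equation}\label{eq:loss}
\mathcal L(\theta)=\frac1{2n}\sum_{i=1}^n\bigl(\caT u(x_i;\theta)-y_i\bigr)^2 .
\end{equation}
The neural tangent kernel (NTK) of Jacot, Gabriel and Hongler~\cite{jacot} is a standard tool for studying how wide networks minimize such a loss~\cite{wang,zhou,jinwu}. Since $\caT$ differentiates the network in its input, convergence of the values of the kernel is not enough here. Its derivatives must converge too.

For networks of any depth and operators of any order, this is the main theorem of Gan, Li, Lin and Shi~\cite[Theorem~3.2]{gan}. Suppose the activation has $k+2$ continuous derivatives of polynomial growth, and let the widths tend to infinity one after another. Then every derivative of the empirical kernel of order at most $k$ in each argument converges in probability, uniformly on convex compact sets. It follows that the limiting kernel for \eqref{eq:loss} is $\caT_x\caT_{x'}K^{\NT}$, where $K^{\NT}$ is the usual NTK.

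Their proof, the only one of this statement that we know, adapts the method of Hanin~\cite{hanin}. It starts from convergence at finitely many inputs. It then obtains tightness from Lipschitz bounds on derivatives, uniform in all the widths, which rest on supremum estimates from~\cite{hanin}. A mollification argument identifies the limits of the derivatives, and a separate Hermite expansion shows that the limiting kernel is smooth. The functional limit theorems for the network itself in~\cite{bracale,bassetti} also pass through finite-dimensional convergence and a tightness estimate at finite width.

In this paper we avoid these steps by running the pointwise induction of~\cite{jacot} directly in function spaces. The point is the choice of space for the neurons. In $C^k$, a finite second moment does not imply the central limit theorem. In the Hilbert space $H^s$ it does, but in dimension $d$ the embedding $H^s\subset C^k$ requires $s>k+d/2$, which asks too much of the activation. The space $W^{k+1,p}$ with $p=2d$ has all three properties we need: it embeds in $C^k$, a $C^{k+1}$ activation acts continuously on it, and the central limit theorem holds in it. The kernel needs only a law of large numbers, which holds in every separable Banach space. No estimate uniform in the widths of the earlier layers is required.

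The closest precedent we know for this method is the work of Eilers, Memmesheimer and Goedeke on surrogate gradients~\cite[Appendix~E]{eilers}. They take sequential limits using the central limit theorem in Hilbert space and the law of large numbers in Banach space. Favaro et al.~\cite{favaro} use Sobolev embedding to obtain $C^k$ limits of networks with Gaussian weights and smooth activations, and Soto~\cite{soto} uses fractional Sobolev spaces for stable weights. The two limit theorems we need are classical~\cite{mourier,hjp}. We include their short proofs so that the whole argument is on the page.

Section~\ref{sec:prelim} fixes the setting and states two lemmas. Section~\ref{sec:main} proves the theorem and draws its consequence for training, and Section~\ref{sec:conclusion} concludes. The lemmas are proved in Appendix~\ref{sec:aux}.

\section{Preliminary}\label{sec:prelim}

This section describes the function spaces, the network and the kernels. The notation follows~\cite{gan} where possible.

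\subsection{Function Spaces}

Let $\caX\subset\R^d$ be the bounded input domain. Fix an open ball $B\supset\caX$ and an integer $k\ge0$, and put $p=2d$. We use three separable Banach spaces:
\begin{itemize}
\item $C^k=C^k(\overline B)$, with norm $\max_{|\alpha|\le k}\sup|D^\alpha f|$;
\item $C^{k\times k}$, the kernels $A$ for which $D_x^\alpha D_{x'}^\beta A$ is continuous on $\overline B\times\overline B$ whenever $|\alpha|,|\beta|\le k$, with norm $\max_{|\alpha|,|\beta|\le k}\sup|D_x^\alpha D_{x'}^\beta A|$;
\item the Sobolev space $S=W^{k+1,p}(B)$, with norm $\bigl(\sum_{|\alpha|\le k+1}\|D^\alpha f\|_{L^p}^p\bigr)^{1/p}$.
\end{itemize}
Write $(f\otimes g)(x,x')=f(x)g(x')$. This is a bounded bilinear map $C^k\times C^k\to C^{k\times k}$. By the Leibniz rule, pointwise multiplication is a bounded bilinear map on $C^{k\times k}$.

Two textbook facts about $S$ are used~\cite[Sections~5.3.3 and~5.6.2]{evans}: $C^\infty(\overline B)$ is dense in $S$, and $S$ embeds continuously in $C^k$ because $p>d$ (Morrey's inequality). Note also that $f\mapsto(D^\alpha f)_{|\alpha|\le k+1}$ identifies $S$, and likewise any finite power of $S$, with a closed subspace of $L^p$ on finitely many disjoint copies of $B$.

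\begin{lemma}\label{lem:limit}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ random elements of a separable Banach space $V$.
\begin{enumerate}
\item[(a)] If $\E\|\xi_1\|<\infty$, then $m^{-1}\sum_{q\le m}\xi_q\to\E\xi_1$ in probability.
\item[(b)] If $V$ is a closed subspace of $L^p$, $\E\|\xi_1\|^2<\infty$ and $\E\xi_1=0$, then $m^{-1/2}\sum_{q\le m}\xi_q$ converges in law in $V$ to a centered Gaussian element $G$ with the covariance of $\xi_1$. All moments of $\|G\|$ are finite.
\end{enumerate}
\end{lemma}

Here the covariance of $\xi_1$ is the form $(\phi,\psi)\mapsto\E[\phi(\xi_1)\psi(\xi_1)]$ on the dual space $V^*$. It determines the law of $G$.

\subsection{Settings of Neural Network}

The network has hidden widths $m_1,\dots,m_L$, and we set $m_0=d$ and $m_{L+1}=1$. For $x\in\R^d$, its pre-activations are
\[
z^1(x)=W^0x,\qquad z^{l+1}(x)=\frac1{\sqrt{m_l}}W^l\sigma(z^l(x)),\quad l=1,\dots,L,
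\]
where $W^l\in\R^{m_{l+1}\times m_l}$. The parameter vector is $\theta=(W^0,\dots,W^L)$ and the output is $u(x;\theta)=z^{L+1}(x)$. The next two assumptions hold throughout.

\begin{assumption}
The activation $\sigma$ lies in $C^{k+1}(\R)$, and $\sigma',\dots,\sigma^{(k+1)}$ grow at most polynomially. Then so does $\sigma$.
\end{assumption}

\begin{assumption}
At initialization all weights are independent, with mean $0$ and variance $1$. The entries of each $W^l$ have a common law that does not depend on the widths. The entries of $W^0$ have finite moments of all orders.
\end{assumption}

Both assumptions are weaker than those used in~\cite{gan}. That paper requires $k+2$ derivatives, and its Lemmas~B.3--B.5 use finite moments of all orders in every layer.

\begin{lemma}\label{lem:comp}
The maps $f\mapsto\sigma(f)$ from $S$ to $S$ and $f\mapsto\sigma'(f)$ from $S$ to $C^k$ are continuous. There are constants $C,N$ such that
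\[
\|\sigma(f)\|_S+\|\sigma'(f)\|_{C^k}\le C(1+\|f\|_S)^N\qquad\text{for all }f\in S.
\]
\end{lemma}

\subsection{Training Dynamics}

Let $\caT=\sum_{|\alpha|\le k}a_\alpha D^\alpha$ and $v=\caT u$. Write $X=(x_1,\dots,x_n)$ for the samples in $\caX$ and $Y=(y_1,\dots,y_n)$ for the targets. Along the gradient flow $\dot\theta_t=-\nabla\mathcal L(\theta_t)$, the function $v_t=v(\cdot;\theta_t)$ satisfies
\begin{equation}\label{eq:flow}
\dot v_t(x)=-\frac1nK_{\caT,\theta_t}(x,X)\bigl(v_t(X)-Y\bigr),\qquad
K_{\caT,\theta}(x,x')=\langle\nabla_\theta v(x;\theta),\nabla_\theta v(x';\theta)\rangle .
\end{equation}

\subsection{NTK Theory}

\paragraph{The empirical and limiting kernels}
The empirical tangent kernel of layer $l$ is
\[
K^{\NT,\theta}_{l,ij}(x,x')=\langle\nabla_\theta z_i^l(x),\nabla_\theta z_j^l(x')\rangle,\qquad 1\le i,j\le m_l .
\]
To define its limit, let $K_1^{\NT}(x,x')=\langle x,x'\rangle$ and $G^1(x)=\langle w,x\rangle$, where $w$ is distributed as a row of $W^0$. For $l\ge1$, set
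\begin{equation}\label{eq:rec}
\begin{aligned}
K^{\RF}_{l+1}(x,x')&=\E\bigl[\sigma(G^l(x))\,\sigma(G^l(x'))\bigr],\\
K^{\NT}_{l+1}(x,x')&=K^{\RF}_{l+1}(x,x')+K^{\NT}_l(x,x')\,\E\bigl[\sigma'(G^l(x))\,\sigma'(G^l(x'))\bigr],
\end{aligned}
\end{equation}
and let $G^{l+1}$ be a centered Gaussian process with covariance kernel $K^{\RF}_{l+1}$.

\begin{remark}
For Gaussian $W^0$, \eqref{eq:rec} is exactly the recursion in~\cite{gan}. That paper writes a Gaussian expectation at the first step whatever the law of $W^0$. In general this step has to be taken as in \eqref{eq:rec}, as Hanin notes for $K^{\RF}$~\cite[Theorem~1.2]{hanin}. For example, take $d=1$, $\sigma(t)=t^2$ and weights $\pm1$. Then $K^{\NT,\theta}_{2,11}=5(xx')^2$ at every width, in agreement with \eqref{eq:rec}, whereas the Gaussian expectation gives $7(xx')^2$.
\end{remark}

\paragraph{Sequential limits}
As in~\cite{jacot} and~\cite[Theorem~3.2]{gan}, the widths tend to infinity in order, starting with $m_1$. For a random element $Z$ that depends on $m_1,\dots,m_{l-1}$, we write $Z\xrightarrow{w}Z_\infty$ if, for every bounded continuous $\varphi$,
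\[
\lim_{m_{l-1}\to\infty}\cdots\lim_{m_1\to\infty}\E\varphi(Z)=\E\varphi(Z_\infty).
\]
The existence of the inner limits is part of this assertion. For $U\ge0$, we write $U\xrightarrow{p}0$ if the iterated upper limit of $\mathbb P(U>\ep)$ vanishes for every $\ep>0$. If $Z\xrightarrow{w}c$ with $c$ deterministic, the choice $\varphi=\min(1,\|\cdot-c\|/\ep)$ gives $\|Z-c\|\xrightarrow{p}0$.

\section{Main Results}\label{sec:main}

We prove convergence at initialization for the neurons and the kernel together. The statements about the loss \eqref{eq:loss} then follow as corollaries.

\subsection{Convergence at initialization}

Collect the neurons and kernels of layer $l$ into
\[
Z^l=\Bigl((z^l_i)_{i\le m_l},\ (K^{\NT,\theta}_{l,ij})_{i,j\le m_l}\Bigr)\in S^{m_l}\times(C^{k\times k})^{m_l\times m_l}.
\]

\begin{theorem}\label{thm:main}
For $l=1,\dots,L+1$ the following hold.
\begin{enumerate}
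\item[(i)] $K_l^{\NT}\in C^{k\times k}$, and $G^l$ can be realized as a random element of $S$ whose norm has finite moments of all orders.
\item[(ii)] For every fixed $m_l$, as $m_1,\dots,m_{l-1}\to\infty$ sequentially,
\[
Z^l\xrightarrow{w}Z^l_\infty:=\bigl((G_i^l)_i,\ (\delta_{ij}K_l^{\NT})_{i,j}\bigr),
\]
where the $G^l_i$ are independent copies of $G^l$.
\end{enumerate}
In particular, for all $|\alpha|,|\beta|\le k$ and $i,j\le m_l$,
\begin{equation}\label{eq:main}
\sup_{x,x'\in\caX}\bigl|D_x^\alpha D_{x'}^\beta K^{\NT,\theta}_{l,ij}(x,x')-\delta_{ij}D_x^\alpha D_{x'}^\beta K^{\NT}_l(x,x')\bigr|\xrightarrow{p}0 .
\end{equation}
\end{theorem}

Restricting \eqref{eq:main} to a convex compact set $T\subset\caX$ gives Theorem~3.2 of~\cite{gan}.

\begin{proof}
We argue by induction on $l$. For $l=1$ no limit is taken. The neurons $z_i^1$ are independent copies of $G^1$, we have $\|G^1\|_S\le C|w|$, and $K^{\NT,\theta}_{1,ij}=\delta_{ij}K_1^{\NT}$.

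Assume (i) and (ii) for some $l\le L$. Fix $m_{l+1}$, and abbreviate $m=m_l$ and $W=W^l$. Splitting $\nabla_\theta z_i^{l+1}$ into derivatives in $W$ and derivatives in the earlier weights gives $Z^{l+1}=\Phi(Z^l,W)$. Here $\Phi((f,A),W)=(f^+,A^+)$ is defined by
\begin{align*}
f_i^+&=\frac1{\sqrt m}\sum_{q=1}^mW_{iq}\,\sigma(f_q),\\
A_{ij}^+&=\frac{\delta_{ij}}m\sum_{q=1}^m\sigma(f_q)\otimes\sigma(f_q)
+\frac1m\sum_{q,r=1}^mW_{iq}W_{jr}\bigl(\sigma'(f_q)\otimes\sigma'(f_r)\bigr)A_{qr}.
\end{align*}
The map $\Phi$ is continuous by Lemma~\ref{lem:comp}.

\emph{The limits in $m_1,\dots,m_{l-1}$.} Keep $m$ fixed and let $\varphi$ be bounded and continuous. By dominated convergence, $\bar\varphi(\zeta)=\E\varphi(\Phi(\zeta,W))$ is bounded and continuous. Since $W$ is independent of $Z^l$, the induction hypothesis gives
\begin{equation}\label{eq:inner}
\E\varphi(Z^{l+1})=\E\bar\varphi(Z^l)\longrightarrow\E\bar\varphi(Z^l_\infty)=\E\varphi\bigl(\Phi(Z^l_\infty,W)\bigr),
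\end{equation}
with $Z^l_\infty$ independent of $W$.

\emph{The limit in $m$.} The kernel part of $Z^l_\infty$ is diagonal, so
\begin{equation}\label{eq:iid}
\Phi(Z^l_\infty,W)=\Bigl(\frac1{\sqrt m}\sum_{q=1}^m\xi_q,\ \frac1m\sum_{q=1}^m\eta_q\Bigr),
\end{equation}
where
\begin{align*}
(\xi_q)_i&=W_{iq}\,\sigma(G_q^l),\\
(\eta_q)_{ij}&=\delta_{ij}\,\sigma(G_q^l)\otimes\sigma(G_q^l)+W_{iq}W_{jq}\bigl(\sigma'(G_q^l)\otimes\sigma'(G_q^l)\bigr)K_l^{\NT}.
\end{align*}
The pairs $(\xi_q,\eta_q)$ are i.i.d., with a law that does not depend on $m$. By (i), Lemma~\ref{lem:comp} and $\E|W_{iq}W_{jq}|\le1$, both $\E\|\xi_1\|^2$ and $\E\|\eta_1\|$ are finite. Also $\E\xi_1=0$.

By Lemma~\ref{lem:limit}(a), the second component of \eqref{eq:iid} converges in probability to the Bochner mean $\E\eta_1$, whose entries lie in $C^{k\times k}$. Evaluating at $(x,x')$ and using $\E[W_{iq}W_{jq}]=\delta_{ij}$, we find $(\E\eta_1)_{ij}=\delta_{ij}K^{\NT}_{l+1}$. In particular $K^{\NT}_{l+1}\in C^{k\times k}$.

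By Lemma~\ref{lem:limit}(b), the first component converges in law in $S^{m_{l+1}}$ to a centered Gaussian element $(\Gamma_i)_i$ whose norm has all moments. For $\phi,\psi\in S^*$,
\[
\E[\phi(\Gamma_i)\psi(\Gamma_j)]=\delta_{ij}\,\E\bigl[\phi(\sigma(G^l))\,\psi(\sigma(G^l))\bigr].
\]
So the $\Gamma_i$ are i.i.d., with a law that does not depend on $m_{l+1}$. Taking $\phi$ and $\psi$ to be point evaluations shows that their covariance kernel is $K^{\RF}_{l+1}$. Hence they realize $G^{l+1}$, and (i) holds for $l+1$.

The limit of the second component is deterministic, so by Slutsky's theorem \eqref{eq:iid} converges in law to $Z_\infty^{l+1}$. Together with \eqref{eq:inner}, this is (ii) for $l+1$.

Finally, \eqref{eq:main} follows from (ii) because the kernel part of $Z_\infty^l$ is deterministic.
\end{proof}

The next statement contains Proposition~3.3 of~\cite{gan} and identifies the kernel of the loss \eqref{eq:loss}.

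\begin{corollary}\label{cor:op}
Suppose the coefficients of $\caT$ are bounded on a set $T\subset\caX$. Then, in the limit of Theorem~\ref{thm:main},
\[
\sup_{T\times T}\bigl|\caT_x\caT_{x'}K^{\NT,\theta}_{l,ij}-\delta_{ij}\caT_x\caT_{x'}K_l^{\NT}\bigr|\xrightarrow{p}0 .
\]
In particular, at initialization $\sup_{T\times T}|K_{\caT,\theta}-K^{\NT}_{\caT}|\xrightarrow{p}0$, where $K^{\NT}_{\caT}=\caT_x\caT_{x'}K^{\NT}_{L+1}$.
\end{corollary}

\begin{proof}
The operator $\caT_x\caT_{x'}=\sum_{\alpha,\beta}a_\alpha(x)a_\beta(x')D_x^\alpha D_{x'}^\beta$ is a finite sum with bounded coefficients, so \eqref{eq:main} applies. The output $u$ is $C^{k+1}$ jointly in $(x,\theta)$. Hence $\nabla_\theta\caT u=\caT\nabla_\theta u$, and $K_{\caT,\theta}=\caT_x\caT_{x'}K^{\NT,\theta}_{L+1,11}$.
\end{proof}

\begin{remark}
The experiments in~\cite{gan} combine fourth-order operators with $\sigma(t)=\max(0,t)^6$. This activation is $C^5$ but not $C^6$. It is therefore covered by Theorem~\ref{thm:main} with $k=4$, although it does not satisfy the hypothesis of the original theorem.
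\end{remark}

\subsection{Convergence in training}

In~\cite[Theorem~3.5]{gan}, convergence at initialization is carried over to training under a continuity condition on the gradient. For completeness we derive this consequence, in the same sequential limit. The argument is the standard perturbation analysis~\cite{du,arora}, and we claim no novelty for it.

Assume that the coefficients of $\caT$ are bounded on $\caX$, and write $|\cdot|$ for the Euclidean norm. Let $\lambda_0$ be the least eigenvalue of $K^{\NT}_{\caT}(X,X)$. Let $v_t^{\NTK}$ solve the equation in \eqref{eq:flow} with the kernel replaced by $K^{\NT}_{\caT}$ and with $v_0^{\NTK}=v_0$.

\begin{condition}\label{cond}
For every $R>0$,
\[
\omega(R):=\sup_{|\theta-\theta_0|\le R}\ \sup_{x\in\caX}|\nabla_\theta v(x;\theta)-\nabla_\theta v(x;\theta_0)|\xrightarrow{p}0 .
\]
\end{condition}

This is implied by Condition~3.4 of~\cite{gan}, in which the radius grows with the width.

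\begin{corollary}
If $\lambda_0>0$ and Condition~\ref{cond} holds, then
\[
\sup_{t\ge0}\ \sup_{\caX\times\caX}|K_{\caT,\theta_t}-K^{\NT}_{\caT}|\xrightarrow{p}0
\qquad\text{and}\qquad
\sup_{t\ge0}\ \sup_{\caX}|v_t-v_t^{\NTK}|\xrightarrow{p}0 .
\]
\end{corollary}

\begin{proof}
Put $K=K^{\NT}_{\caT}$, $\kappa=1+\sup|K|$ and $r_t=v_t(X)-Y$. Let $\Delta(R)$ be the supremum of $|K_{\caT,\theta}-K|$ over $\caX\times\caX$ and $|\theta-\theta_0|\le R$. Since $|\nabla_\theta v(x;\theta)|^2=K_{\caT,\theta}(x,x)$, the Cauchy--Schwarz inequality and Corollary~\ref{cor:op} give
\[
\Delta(R)\le\Delta(0)+2\omega(R)\sqrt{\kappa+\Delta(0)}+\omega(R)^2\xrightarrow{p}0 .
\]
By Theorem~\ref{thm:main}, $r_0$ converges in law. Given $\delta>0$, we can therefore choose $M$ such that the iterated upper limit of $\mathbb P(|r_0|>M)$ is below $\delta$. Set $I=2nM/\lambda_0$ and $R=1+\sqrt\kappa\,I$. Take $0<\ep\le\min(1,\lambda_0/(2n))$, and work on the event $\{|r_0|\le M,\ \Delta(R)\le\ep\}$.

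As long as $|\theta_t-\theta_0|\le R$, the least eigenvalue of $K_{\caT,\theta_t}(X,X)$ is at least $\lambda_0/2$. Hence $|r_t|\le Me^{-\lambda_0t/(2n)}$ and $\int_0^t|r_s|\,ds\le I$. Moreover $|\dot\theta_t|\le\sqrt\kappa\,|r_t|$, so the path has length at most $R-1$. Thus the flow exists for all time and stays in the ball, and $|K_{\caT,\theta_t}-K|\le\ep$ throughout.

The difference $e_t=v_t-v_t^{\NTK}$ satisfies $e_0=0$ and
\[
\dot e_t(x)=-\tfrac1nK(x,X)e_t(X)+h_t(x),\qquad |h_t(x)|\le\ep|r_t|/\sqrt n .
\]
Duhamel's formula at the sample points gives $\int_0^\infty|e_t(X)|\,dt\le n\ep I/\lambda_0$. Integrating the equation at a general $x$ then gives $|e_t(x)|\le(1+n\kappa/\lambda_0)I\ep$. Since $\ep$ and $\delta$ can be taken arbitrarily small, both claims follow.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With the neurons in $W^{k+1,2d}$ and the kernels in $C^{k\times k}$, each layer of the network is a continuous function of the preceding layer and of fresh weights. In the sequential limit it reduces to the two i.i.d.\ sums in \eqref{eq:iid}. The off-diagonal kernel terms, which~\cite{gan} bounds uniformly in the widths, vanish by continuity while their number is still fixed. Derivatives converge because the norms contain them, and the limiting kernel is smooth because it is a mean in $C^{k\times k}$. This proves the theorem of Gan, Li, Lin and Shi under weaker hypotheses.

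Like that theorem, our result concerns sequential limits and gives no rate. The Gaussian process limit, which~\cite[Theorem~3.1]{gan} states separately with $k$ derivatives and no prescribed order of limits, is obtained here in the form of Theorem~\ref{thm:main}(ii). The spectral questions studied in~\cite{gan} are outside our scope.

\appendix
\section{Auxiliary results}\label{sec:aux}

Neither lemma involves the network. For the first we follow the usual approximation by finitely valued variables; see~\cite[Chapters~7, 9 and~10]{lt}. We use the bounded Lipschitz distance between laws,
\[
\rho(U,U')=\sup\bigl\{|\E\varphi(U)-\E\varphi(U')|:\ \|\varphi\|_\infty+\operatorname{Lip}(\varphi)\le1\bigr\}.
\]
On a complete separable metric space, this distance is complete and metrizes convergence in law~\cite[Sections~11.3 and~11.5]{dudley}.

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Let $s=1$ in (a) and $s=2$ in (b), and fix $\ep>0$. Choose a dense sequence in $V$ that starts with $0$, and round $\xi_q$ to the nearest of its first $J$ terms. The error is at most $\|\xi_q\|$ and tends to $0$ as $J\to\infty$. Taking $J$ large and adding a constant to restore the mean, we obtain finitely valued i.i.d.\ variables $\tilde\xi_q$. By dominated convergence we may arrange that the i.i.d.\ errors $U_q=\xi_q-\tilde\xi_q$ satisfy
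\[
\E U_q=0,\qquad \E\|U_q\|^s\le\ep^s .
\]

(a) The finite-dimensional law of large numbers applies to the $\tilde\xi_q$, and $\E\|m^{-1}\sum_{q\le m}U_q\|\le\ep$ for every $m$. Since $\ep$ is arbitrary, the claim follows.

(b) Let $g_q$ be i.i.d.\ standard Gaussians or i.i.d.\ symmetric signs, and let $r\ge p$ be even. For real $a_q$,
\[
\E\Bigl(\sum_q g_qa_q\Bigr)^r\le(r-1)!!\,\Bigl(\sum_qa_q^2\Bigr)^{r/2}\le\Bigl(r\sum_qa_q^2\Bigr)^{r/2}.
\]
The first step is an equality for Gaussians, and it follows for signs by expanding the power and comparing moments. For finitely many $f_q\in L^p$, apply this bound pointwise, between two uses of Minkowski's inequality:
\begin{equation}\label{eq:type}
\Bigl(\E\Bigl\|\sum_qg_qf_q\Bigr\|_p^r\Bigr)^{2/r}
\le\Bigl\|\Bigl(\E\Bigl|\sum_qg_qf_q\Bigr|^r\Bigr)^{1/r}\Bigr\|_p^2
\le r\Bigl\|\sum_qf_q^2\Bigr\|_{p/2}
\le r\sum_q\|f_q\|_p^2 .
\end{equation}
Let $(U_q')$ be an independent copy of $(U_q)$, and let the $g_q$ be signs independent of both. Jensen's inequality, the symmetry of $U_q-U_q'$, and \eqref{eq:type} with $r=p$, applied conditionally on $(U_q,U_q')_q$, give
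\[
\E\Bigl\|\sum_{q\le m}U_q\Bigr\|^2\le\E\Bigl\|\sum_{q\le m}g_q(U_q-U_q')\Bigr\|^2\le4pm\ep^2 .
\]
So $\Sigma_m=m^{-1/2}\sum_{q\le m}\xi_q$ and $\tilde\Sigma_m=m^{-1/2}\sum_{q\le m}\tilde\xi_q$ satisfy $\rho(\Sigma_m,\tilde\Sigma_m)\le2\sqrt p\,\ep$ for all $m$.

Suppose $\tilde\xi_1$ takes the values $b_j$ with probabilities $\pi_j$. By the finite-dimensional central limit theorem, $\tilde\Sigma_m$ converges in law to $\tilde G=\sum_j\gamma_j\sqrt{\pi_j}\,b_j$, with independent standard Gaussians $\gamma_j$. Since $\ep$ is arbitrary, $(\Sigma_m)$ is Cauchy for $\rho$. It therefore converges in law to some $G$, and $\rho(G,\tilde G)\le2\sqrt p\,\ep$.

For $\phi\in V^*$, the scalar central limit theorem shows that $\phi(G)$ is centered Gaussian with variance $\E\phi(\xi_1)^2$. So $G$ is centered Gaussian with the covariance of $\xi_1$. Finally, \eqref{eq:type} gives $\E\|\tilde G\|^r\le(r\,\E\|\tilde\xi_1\|^2)^{r/2}$. As $\ep\to0$, $\tilde G$ converges in law to $G$, and Fatou's lemma yields $\E\|G\|^r\le(r\,\E\|\xi_1\|^2)^{r/2}$ for every even $r\ge p$.
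\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Call $P(f)$ a \emph{lower-order term} if it is a fixed polynomial in the functions $\sigma^{(j)}(f)$ with $0\le j\le k+1$ and $D^\gamma f$ with $|\gamma|\le k$. Each $\sigma^{(j)}$ has polynomial growth and is uniformly continuous on bounded intervals. Hence every lower-order term defines a continuous, polynomially bounded map from $C^k$ to $C^0$, and so also from $S$ to $C^0$.

By the chain rule, $D^\beta(\sigma'(f))$ is a lower-order term for $|\beta|\le k$. This proves the claims about $\sigma'$.

The function $\sigma(f)$ is itself a lower-order term. For $f\in C^\infty(\overline B)$ and $1\le|\alpha|\le k+1$, the chain rule gives
\[
D^\alpha(\sigma(f))=\sigma'(f)\,D^\alpha f+P_\alpha(f)
\]
with a lower-order term $P_\alpha$. The right side is a continuous, polynomially bounded map from $S$ to $L^p$. By density, the identity holds in the weak sense for every $f\in S$. This proves the claims about $\sigma$.
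\end{proof}

\end{document}
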